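# How Far Robust Learning Extends Beyond One Neuron: Minimax Rates in the Strong $\epsilon$-Contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a sum of neurons can be learned when an $\epsilon$-fraction of the data is corrupted. The clean samples satisfy
$$y=\sum_{j=1}^k\sigma(w_j\cdot x)+\xi,\qquad \sum_j\|w_j\|\le R,$$
where $\sigma$ is a ReLU or leaky-ReLU, $x$ is standard Gaussian and $\xi\sim\mathcal N(0,\nu^2)$. Rathnashyam and Gittens (2024) give parameter error $O(\nu\sqrt{\epsilon\log(1/\epsilon)})$ for $k=1$, and they ask about minimax rates and about sums of neurons.

For one neuron the minimax error is $\Theta(\nu\epsilon)$. We show that a second neuron changes the exponent. For $k\ge2$ and $k\epsilon\le\min(\nu/R,R/\nu)$, the minimax prediction and parameter errors are
$$k^{1/4+o(1)}R^{1/4}(\nu\epsilon)^{3/4}\qquad\text{and}\qquad k^{1/2+o(1)}\sqrt{R\nu\epsilon}.$$
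The upper and lower bounds differ by a factor that depends only on $k$. The lower bounds corrupt only labels and come from neurons placed on a lattice. The upper bounds come from a dimension-free inequality between the $L^1$ and $L^2$ norms of a network.

## 1 Introduction

With corrupted data, some error remains however many samples are drawn. This error is well understood for linear regression. We study it for one-hidden-layer networks, in the following model.

**Definition 1 (Strong $\epsilon$-Contamination Model).** Let $0<\epsilon<1/2$. After $N$ i.i.d. samples are drawn, an adversary sees them and replaces at most $\epsilon N$ of them. The learner sees only the result. The adversary is *label-only* if it never changes a covariate.

Rathnashyam and Gittens (2024) analyze gradient descent that discards the largest losses at each step. For isotropic covariates, and leaving out a term that depends on the size of the corrupted covariates, their guarantee reads as follows.

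**Theorem 2 (Rathnashyam and Gittens, 2024; informal).** Iterative thresholding learns one sigmoidal, leaky-ReLU or ReLU neuron with $\|\widehat w-w^*\|=O(\nu\sqrt{\epsilon\log(1/\epsilon)})$.

Their benchmark is the linear model.

**Theorem 3 (Gao, 2020; informal).** For Gaussian linear regression with enough samples, the minimax error under $\epsilon$-contamination is $\Theta(\nu\epsilon)$.

They ask for the analogue of Theorem 3 for non-linear activations, and they propose sums of activations as the next target. One might expect an error close to $\nu\epsilon$ at every fixed width. We show that this fails at width two, and we find the rates that replace it.

### 1.1 Contributions

Our main results are a lower bound for every estimator (Theorem 8) and an upper bound with the same exponents in $\epsilon$ and $k$ (Theorem 10).

*Table 1: Minimax errors for $\nu=R=1$, with enough samples and dimension $d\ge1+\lceil\sqrt{\log k}\rceil$.*

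| Width | Prediction error | Parameter error | Reference |
|---|---|---|---|
| $k=1$ | $\Theta(\epsilon)$ | $\Theta(\epsilon)$ | Proposition 6 |
| fixed $k\ge2$ | $\Theta(\epsilon^{3/4})$ | $\Theta(\epsilon^{1/2})$ | Corollary 11 |
| $2\le k\le1/\epsilon$ | $k^{1/4+o(1)}\epsilon^{3/4}$ | $k^{1/2+o(1)}\epsilon^{1/2}$ | Corollary 11 |
| $k\ge1/\epsilon$ | $\epsilon^{1/2+o(1)}$ | $\epsilon^{o(1)}$ | Corollary 11 |

These rates limit improvements of Theorem 2 in three ways.

- The exponent $1/2$ of $\epsilon$ in the parameter error can be improved for one neuron, but for no larger width.
- For $k\ge2$, no guarantee of the form $\nu\cdot\psi(\epsilon)$ is possible. The error grows with $R$ and stays positive as $\nu\to0$.
- Width has a polynomial cost even when the total weight $R$ is fixed.

**Paper Outline:** Section 2 fixes notation and reviews earlier work. Section 3 states the results and sketches the main arguments. Section 4 lists what remains open. The remaining proofs are in Appendices A–D.

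## 2 Preliminaries

### 2.1 Mathematical Notation and Background

**Notation.** The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|h\|_p=(\mathbf E|h(x)|^p)^{1/p}$ for $x\sim\mathcal N(0,I_d)$. The vector $g$ is an independent standard Gaussian, and $\varphi$ is the standard normal density. We put $J=4k+1$ and $L=\log J$.

**Networks.** The activation is $\sigma(t)=\max(t,\gamma t)$ with known $\gamma\in[0,1/2]$. Thus $\sigma(t)=(1-\beta)t+\beta|t|$, where $\beta=(1-\gamma)/2\in[1/4,1/2]$. Let
$$\mathcal F_k^\pm=\Big\{x\mapsto\sum_{j=1}^ks_j\sigma(w_j\cdot x):\ s_j=\pm1,\ \sum_j\|w_j\|\le R\Big\},$$
and let $\mathcal F_k$ be the subclass with all $s_j=1$. Our lower bounds hold for $\mathcal F_k$, and Theorem 10 holds for $\mathcal F_k^\pm$.

Every network can be written as $h(x)=v\cdot x+\int|u\cdot x|\,d\mu(u)$, where $\mu$ is a finitely supported even signed measure on the unit sphere. The odd part of $h$ determines $v$, and the jumps of $\nabla h$ determine $\mu$. These are therefore the identifiable parameters.

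**Definition 4 (Errors).** The *prediction error* of $\widehat f$ is $\|\widehat f-f^*\|_2$. Its *parameter error* is $\|\widehat f-f^*\|_{\rm par}$, where
$$\|h\|_{\rm par}=\|v\|+\sup\Big\{\int\Phi\,d\mu:\ |\Phi|\le1,\ \Phi\text{ is 1-Lipschitz}\Big\}.$$

This is a transport distance between two collections of neurons. Taking $\Phi(u)=|u\cdot x|/\|x\|$ gives
$$|h(x)|\le\|x\|\,\|h\|_{\rm par}.\tag{1}$$

**Probability.** Let $\mathcal D_f$ be the law of $(x,f(x)+\xi)$, where $\xi\sim\mathcal N(0,\nu^2)$ is independent of $x$ and $\nu>0$ is known. The *minimax error* is the smallest error that some estimator guarantees with probability $2/3$ for every target and adversary. Define
$$\Delta(h)=\mathbf E\min(1,|h(x)|/\nu).$$
The total variation distance between $\mathcal N(0,1)$ and $\mathcal N(t,1)$ lies between $\frac13\min(1,|t|)$ and $\min(1,|t|)$. Hence
$$\tfrac13\Delta(f-f')\le \mathrm{TV}(\mathcal D_f,\mathcal D_{f'})\le\Delta(f-f').\tag{2}$$

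### 2.2 Related Work

Minimax error under contamination is governed by a modulus of continuity in total variation (Donoho and Liu, 1988; Chen, Gao and Ren, 2018). Minimum-distance estimators attain it (Yatracos, 1985). We use this reduction unchanged, and our contribution is to compute the modulus. Jung and Gao (2026) carry out the same program for Gaussian mixtures in Hellinger distance.

Das, Chatterjee and Batra (2026) efficiently obtain error $O(\nu\sqrt\epsilon)$ for single-index models under strong contamination. Li and Neykov (2026) study general star-shaped regression classes in that model. For shallow networks, Klusowski and Barron (2017) and Parhi and Nowak (2021) study minimax rates without corruption. Zheng (2026) learns positive ReLU networks efficiently when misspecification is measured in $L^2$. We know of no earlier determination of the minimax contamination error at any width $k\ge2$.

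The closest geometric result is that of Zhou, Ge and Jin (2021). They observe that splitting a neuron by an angle $r$ gives squared loss $\Theta(r^3)$, and they prove parameter stability for separated target neurons. Proposition 7 uses their example. Our upper bounds need no separation. Their main outside ingredient is an inequality of Vybíral (2020) for exponential sums. Related leverage bounds in one dimension appear in Erdélyi, Musco and Musco (2020).

## 3 Minimax rates for sums of neurons

### 3.1 Warm-up: One Neuron and Two Neurons

All our upper bounds use one estimator.

> **Algorithm 1** Minimum-Distance Estimation (Yatracos, 1985)
>
> **input:** the empirical law $\widehat{\mathcal D}$ of the corrupted data, and a class $\mathcal F\subseteq\mathcal F_k^\pm$.
>
> 1. Let $\mathcal A$ consist of the sets $\{(x,y):|y-f(x)|<|y-f'(x)|\}$ for $f,f'\in\mathcal F$.
> 2. Choose $\widehat f\in\mathcal F$ minimizing $\sup_{A\in\mathcal A}|\mathcal D_{\widehat f}(A)-\widehat{\mathcal D}(A)|$ to within $\epsilon$.
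>
> **return:** $\widehat f$.

The following standard reduction is proved in Appendix C.

**Lemma 5.**

(a) Suppose $\Delta(f-f')\le\epsilon/4$, and $f,f'$ are at distance $r$ in some norm. For every $N$ and every estimator, there are a target in $\{f,f'\}$ and a label-only adversary for which the error is at least $r/2$ with probability at least $3/8$.

(b) If $f^*\in\mathcal F$ and
$$N\ge C\big(kd\log(2kd)+\log(1/\delta)\big)/\epsilon^2,\tag{3}$$
then Algorithm 1 satisfies $\Delta(\widehat f-f^*)\le15\epsilon$ with probability at least $1-\delta$.

**Proposition 6.** Suppose $\epsilon\le c$, $\nu\epsilon\le R$, and (3) holds with $k=1$ and $\delta=1/3$. Then both minimax errors over $\mathcal F_1$ are $\Theta(\nu\epsilon)$.

**Proof.** Let $h(x)=\sigma(w\cdot x)-\sigma(w'\cdot x)$. Then
$$|h(x)|\le|(w-w')\cdot x|\le|h(x)|+|h(-x)|.$$
So $\|h\|_2\asymp\|w-w'\|$ and $\Delta(h)\asymp\min(1,\|w-w'\|/\nu)$. Also $\|h\|_{\rm par}\asymp\|w-w'\|$, since $v=(1-\beta)(w-w')$ and $w\mapsto\|w\|\Phi(w/\|w\|)$ is 3-Lipschitz. Lemma 5(b) gives the upper bound. Lemma 5(a), with $w=0$ and $\|w'\|=\nu\epsilon/4$, gives the lower bound. ∎

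Two distinct single neurons differ on a constant fraction of the space. With a second neuron, the difference can be confined to a thin wedge.

**Proposition 7.** Let $k,d\ge2$ and $\nu\epsilon\le R$. For every $N$, even with label-only adversaries, the minimax prediction and parameter errors over $\mathcal F_k$ are at least
$$c\big(R^{1/4}(\nu\epsilon)^{3/4}+R\epsilon^{3/2}\big)\qquad\text{and}\qquad c\big(\sqrt{R\nu\epsilon}+R\epsilon\big).$$

**Proof.** For $0<r\le1$, take
$$f=\sigma\big(\tfrac R4(x_1+rx_2)\big)+\sigma\big(\tfrac R4(x_1-rx_2)\big),\qquad f'=2\sigma\big(\tfrac R4x_1\big).$$
Then $h=f-f'=\frac{\beta R}2(r|x_2|-|x_1|)_+$. Integrating over $x_1$ gives
$$\Pr[h\ne0]\le r,\qquad \|h\|_1\le Rr^2/4,\qquad\|h\|_2\gtrsim Rr^{3/2}.$$
By (1) at $x=e_2$, we also have $\|h\|_{\rm par}\gtrsim Rr$. Now $\Delta(h)\le\min(r,Rr^2/(4\nu))$, so Lemma 5(a) applies with $r=\max(\epsilon/4,\sqrt{\nu\epsilon/R})$. ∎

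### 3.2 Lower Bounds for Wide Networks

**Theorem 8.** Let $2\le k\le R/(\nu\epsilon)$ and $d\ge1+\lceil\sqrt{\log k}\rceil$. For every $N$, even with label-only adversaries, the minimax prediction and parameter errors over $\mathcal F_k$ are at least
$$e^{-C\sqrt{\log k}}\,(kR)^{1/4}(\nu\epsilon)^{3/4}\qquad\text{and}\qquad e^{-C\sqrt{\log k}}\sqrt{kR\nu\epsilon}.$$

**Proof sketch.** Place neurons at $(1,\lambda u)$, where $u$ ranges over a box in $\mathbb Z^m$ and $m\approx\sqrt{\log k}$. Weight them by the Fourier coefficients of a shifted Fejér kernel, the classical example of a concentrated trigonometric polynomial. The positive coefficients form one network and the negative coefficients form another.

Take $R=1$ and ignore factors $k^{o(1)}$. The difference $h$ of the two networks lives on a slab of width $\lambda$. It has height $\lambda$ on a $1/k$ fraction of the slab and nearly cancels on the rest. So $\|h\|_1\approx\lambda^2/k$ and $\|h\|_2^2\approx\lambda^3/k$. The adversary can hide $h$ when $\lambda^2\approx k\nu\epsilon$. Appendix A has the full proof.

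### 3.3 Matching Upper Bounds

The next theorem shows that no network concentrates substantially more than this example, in any dimension.

**Theorem 9.** Let $h$ be the difference of two members of $\mathcal F_k^\pm$. Then
$$\|h\|_2\lesssim(kL^3R)^{1/4}\,\|h\|_1^{3/4}.$$

Proposition 7 and Theorem 8 show that the exponents $3/4$ and $1/4$ are both optimal.

**Proof sketch.** We write $h$ as an integral of exponential sums, each with at most $J$ terms. An associated square function $G$ satisfies $|h|^3\lesssim RG$ pointwise. Vybíral's inequality bounds $G$ by $J$ times its average under Gaussian noise. That noise lets us decouple $G$ from $h^2$, which gives $\mathbf E|h|^5\lesssim kL^3R\|h\|_2^4$. Interpolating between $L^1$ and $L^5$ finishes the argument. Appendix B.1 has the full proof.

**Theorem 10.** Let $f^*\in\mathcal F_k^\pm$ and assume (3). Against any adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
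$$\|\widehat f-f^*\|_2\lesssim\min\Big\{L^{3/4}(kR)^{1/4}(\nu\epsilon)^{3/4}+L^3kR\epsilon^{3/2},\ \ \sqrt{R\nu\epsilon}+R\sqrt\epsilon\Big\},$$
$$\|\widehat f-f^*\|_{\rm par}\lesssim L\sqrt{kR\nu\epsilon}+L^{5/2}kR\epsilon.$$

The proof is in Appendix B.3.

**Corollary 11.** Let $k\ge2$, $d\ge1+\lceil\sqrt{\log k}\rceil$ and $\nu\epsilon\le R$, and assume (3) with $\delta=1/3$. Over either $\mathcal F_k$ or $\mathcal F_k^\pm$, the minimax prediction and parameter errors are as follows.

1. Up to factors depending only on $k$, they are $R^{1/4}(\nu\epsilon)^{3/4}+R\epsilon^{3/2}$ and $\sqrt{R\nu\epsilon}+R\epsilon$.
2. If $k\epsilon\le\min(\nu/R,R/\nu)$, they are $(kR)^{1/4}(\nu\epsilon)^{3/4}$ and $\sqrt{kR\nu\epsilon}$, up to factors $e^{O(\sqrt{\log k})}$.
3. If $\nu=R=1$ and $k\ge1/\epsilon$, they are $\epsilon^{1/2+o(1)}$ and $\epsilon^{o(1)}$ as $\epsilon\to0$.

**Proof.** Part 1 combines Proposition 7 and Theorem 10. In part 2, the condition $k\epsilon\le\nu/R$ gives $kR\epsilon^{3/2}\le(kR)^{1/4}(\nu\epsilon)^{3/4}$ and $kR\epsilon\le\sqrt{kR\nu\epsilon}$, so Theorems 8 and 10 match. For part 3, apply Theorem 8 at width $\lfloor1/\epsilon\rfloor$. The matching upper bounds are the width-free bound in Theorem 10 and the trivial bound $\|\widehat f-f^*\|_{\rm par}\lesssim R$. ∎

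## 4 Discussion

Any extension of iterative thresholding to general sums of neurons must obey Table 1, whatever its step size, trimming level or sample size. Corrupting the covariates as well as the labels does not change the exponents.

Several questions remain. Algorithm 1 is not computationally efficient, and we do not know whether a gradient method attains these rates. When $\nu\ll kR\epsilon$, our bounds match for fixed $k$ but do not determine the power of $k$. Elsewhere they leave a factor $e^{O(\sqrt{\log k})}$. Finally, our arguments use the kink and the homogeneity of $\sigma$, so they do not cover sums of sigmoids.

## A Proofs for the Lower Bound

Here and in Appendix B we use the identity
$$|b|=\frac1\pi\int_{\mathbb R}\frac{1-\cos(tb)}{t^2}\,dt.\tag{4}$$

### A.1 The Lattice Network

Let $n\ge2$ be even, and define the shifted Fejér kernel
$$Q(\theta)=\Big|\frac1n\sum_{l=0}^{n-1}e^{il(\theta-\pi)}\Big|^2=\sum_{|u|<n}(-1)^u\frac{n-|u|}{n^2}e^{iu\theta}.$$
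The absolute values of its coefficients sum to one, and $Q(0)=0$. Let $Z\sim\mathcal N(0,1)$. We need three properties.

- **(Q1)** $0\le Q(\theta)\le\min(1,n^2\theta^2)$. The second upper bound follows from $Q(0)=0$ and $1-\cos(u\theta)\le n^2\theta^2$.
- **(Q2)** $Q(\theta)\ge1/4$ when $|\theta-\pi|\le1/n$. Each exponential in the first formula then has real part at least $\cos1\ge1/2$.
- **(Q3)** $\mathbf EQ(tZ)\le1/n$ for every $t$. The expectation is $\frac1n+2\sum_{u=1}^{n-1}(-1)^u\frac{n-u}{n^2}e^{-t^2u^2/2}$. The terms of this sum alternate, start negative and decrease in size.

For $m\ge1$, put
$$P(z)=\prod_{i=1}^mQ(z_i)=\sum_uc_ue^{iu\cdot z},$$
where $u$ ranges over $\{1-n,\dots,n-1\}^m$. Then $c_{-u}=c_u$, $\sum|c_u|=1$, $\sum c_u=0$ and $\sum c_uu=0$.

**Lemma 12.** Let $0<\lambda\le1/(nm)$, write $z=(x_2,\dots,x_{m+1})$, and set $h(x)=\sum_uc_u|x_1+\lambda u\cdot z|$. Then
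$$\|h\|_1\le2\lambda^2mn^{3-m},\qquad\|h\|_2^2\ge c^m\lambda^3n^{-m},\qquad\|h\|_{\rm par}\ge c^m\lambda/n.$$

**Proof.** Write $h(x)=\lambda H(x_1/\lambda,z)$. By (4),
$$H(s,z)=\sum_uc_u|s+u\cdot z|=-\frac1\pi\int\cos(ts)\frac{P(tz)}{t^2}\,dt.\tag{5}$$
If $|s|\ge n\sum_i|z_i|$, all the numbers $s+u\cdot z$ have the same sign, and so $H(s,z)=0$.

**Step 1: The $L^1$ norm.** By independence, (Q1) and (Q3),
$$\mathbf E\big[|z_i|P(tz)\big]\le n^{1-m}\min(1,2n^2t^2).$$
Combining (5) with the support of $H$,
$$\mathbf E\int|H(s,z)|\,ds\le\frac{2n}\pi\, m\,n^{1-m}\int\frac{\min(1,2n^2t^2)}{t^2}\,dt\le4mn^{3-m}.$$
The density of $x_1$ is at most $1/2$, which gives the first claim.

**Step 2: The $L^2$ norm.** By (5) and Plancherel's theorem,
$$\int H(s,z)^2\,ds=\frac2\pi\int\frac{P(tz)^2}{t^4}\,dt\gtrsim\int_1^2P(tz)^2\,dt.$$
If all $|z_i|\le4$, then $h$ is supported on $|x_1|\le4\lambda nm\le4$, where the density of $x_1$ is at least $\varphi(4)$. Therefore
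$$\|h\|_2^2\gtrsim\lambda^3\int_1^2\Big(\mathbf E\big[Q(tZ)^2\mathbf 1\{|Z|\le4\}\big]\Big)^mdt.$$
For $t\in[1,2]$, the interval $\{Z:|tZ-\pi|\le1/n\}$ lies in $[0,4]$ and has length at least $1/n$. By (Q2), the expectation is at least $\varphi(4)/(16n)$.

**Step 3: The parameter norm.** At $s=0$ and $z=(\pi,\dots,\pi)$, the integrand in (5) is nonnegative. Restricting to $|t-1|\le1/(\pi n)$ and using (Q2) gives $|H(0,z)|\gtrsim4^{-m}/n$. Now apply (1) at the corresponding point $x$, whose norm is $\pi\sqrt m$. ∎

### A.2 Proof of Theorem 8

Proposition 7 covers bounded $k$, so assume $k$ exceeds a large constant. Let $m=\lceil\sqrt{\log k}\rceil$, and let $n$ be the largest even integer at most $k^{1/m}/2$. Then
$$(2n-1)^m\le k\le(4n)^m,\qquad n\le e^{\sqrt{\log k}}.$$
Put $\eta=\nu\epsilon/R$ and $\lambda^2=\eta n^m/(4m^2n^3)$. Since $\eta n^m\le\eta k\le1$, we have $\lambda\le1/(nm)$.

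Let $w_u=R|c_u|(1,\lambda u)$, padded with zeros, and define
$$f=\sum_{c_u>0}\sigma(w_u\cdot x),\qquad f'=\sum_{c_u<0}\sigma(w_u\cdot x).$$
The positive and the negative coefficients each have total size $1/2$, and $\|(1,\lambda u)\|\le\sqrt2$. Hence $f,f'\in\mathcal F_k$. Their linear parts agree, so $f-f'=\beta Rh$ with $h$ as in Lemma 12. That lemma gives
$$\Delta(f-f')\le\frac{\beta R\|h\|_1}\nu\le\frac\epsilon{4m}.$$
It also gives
$$\|f-f'\|_2\gtrsim Rc^m\lambda^{3/2}n^{-m/2}\ge e^{-C\sqrt{\log k}}R\,k^{1/4}\eta^{3/4},$$
$$\|f-f'\|_{\rm par}\gtrsim Rc^m\lambda/n\ge e^{-C\sqrt{\log k}}R\sqrt{k\eta}.$$
The theorem follows from Lemma 5(a). ∎

## B Proofs for the Upper Bounds

**Notation.** Let $h$ be a difference of two members of $\mathcal F_k^\pm$. Passing to its odd or even part does not increase any $L^p$ norm. The odd part is $v\cdot x$, and $\|v\|\lesssim\min(R,\|h\|_1)$. It therefore satisfies Theorem 9 and Lemma 13 below. In proving these two statements, we may assume
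$$h(x)=\sum_{j=1}^{4k}a_j|u_j\cdot x|,\qquad\|u_j\|=1,\qquad\sum_j|a_j|\le R,$$
where the terms come in pairs $(a,u),(a,-u)$. Define
$$S=\|h\|_2^2,\qquad\tau_\ell=\Big\|\sum_ja_ju_j^{\otimes\ell}\Big\|^2=\sum_{i,j}a_ia_j(u_i\cdot u_j)^\ell.$$
Note that $\tau_\ell=0$ for odd $\ell$.

The squared normalized Hermite coefficients of $|t|$ are $2/\pi$ for $\ell=0$ and $\frac2\pi((\ell-3)!!)^2/\ell!\asymp\ell^{-5/2}$ for even $\ell\ge2$. Thus
$$S\asymp\sum_{\ell\ge0}(\ell+1)^{-5/2}\tau_\ell.\tag{6}$$
We also use the tensor-valued sums $p_{n,t}(x)=\sum_ja_je^{itu_j\cdot x}u_j^{\otimes n}$. Since $\mathbf Ee^{it(u-u')\cdot x}=e^{-t^2(1-u\cdot u')}$ for unit vectors $u,u'$,
$$\mathbf E\|p_{n,t}(x)\|^2=e^{-t^2}\sum_{\ell\ge0}\frac{t^{2\ell}}{\ell!}\,\tau_{n+\ell}.\tag{7}$$

### B.1 Proof of Theorem 9

Define
$$F(x)=\sum_ja_j(1-e^{iu_j\cdot x}),\qquad G(x)=\int_{\mathbb R}\frac{F(tx)^2}{t^4}\,dt,\qquad D(x)=\mathbf E_g\,h(x+g)^2.$$
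By symmetry $F$ is real. It is an exponential sum with at most $J$ terms, and $|F|\le2R$. Also $G(bx)=b^3G(x)$ for $b>0$.

**Step 1: A pointwise bound.** By (4), $\pi h(x)=\int F(tx)t^{-2}dt$. Splitting at $|t|=T$ and using Cauchy–Schwarz gives
$$\pi|h(x)|\le\sqrt{2TG(x)}+4R/T.$$
Optimizing over $T$,
$$|h(x)|^3\lesssim R\,G(x).\tag{8}$$

**Step 2: Moments of $G$.** By (7) and $\tau_1=0$,
$$\mathbf EF(tx)^2=(1-e^{-t^2/2})^2\tau_0+e^{-t^2}\sum_{\ell\ge2}\frac{t^{2\ell}}{\ell!}\tau_\ell.$$
Integrate against $t^{-4}$. For $\ell\ge2$, the coefficient of $\tau_\ell$ becomes $\Gamma(\ell-3/2)/\ell!\lesssim\ell^{-5/2}$, and the coefficient of $\tau_0$ is finite. So (6) gives $\|G\|_1\lesssim S$. By Minkowski's inequality and Lemma 14(b),
$$\|G\|_2\le J\int\frac{\mathbf EF(\sqrt2tx)^2}{t^4}\,dt=2^{3/2}J\|G\|_1\lesssim JS.$$

**Step 3: Moments of $D$.** Homogeneity gives $\|D\|_1=2S$. We claim that $\|D\|_2\lesssim JS$. Write $\pi h=h_0-h_1$, where
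$$h_0(x)=\int_{|t|\le1}\frac{F(tx)}{t^2}\,dt+2\sum_ja_j,\qquad h_1(x)=\int_{|t|>1}\frac{p_{0,t}(x)}{t^2}\,dt.$$
We have $h_0^2\lesssim G+\tau_0$. By Jensen's inequality and Step 2, $\|\mathbf E_gh_0(\cdot+g)^2\|_2\lesssim JS$.

For $h_1$, expand in Hermite polynomials of $g$, using
$$e^{itu\cdot g}=e^{-t^2/2}\sum_n\frac{(it)^n}{n!}\mathrm{He}_n(u\cdot g),\qquad\mathbf E[\mathrm{He}_n(u\cdot g)\mathrm{He}_n(u'\cdot g)]=n!\,(u\cdot u')^n.$$
Different degrees are orthogonal, so
$$\mathbf E_gh_1(x+g)^2=\sum_{n\ge0}\Big\|\int_{|t|>1}\frac{e^{-t^2/2}\,t^{n-2}}{\sqrt{n!}}\,p_{n,t}(x)\,dt\Big\|^2.$$
Put $r_n=\max(n-1,1)$ and $q_n(t)=e^{-t^2/2}|t|^{r_n-1}/\sqrt{n!}$. On $|t|>1$, the function $q_n$ dominates the absolute value of the scalar weight above. By Stirling's formula,
$$b_n:=\Big(\int_{\mathbb R}q_n\Big)^2=\frac{2^{r_n}\Gamma(r_n/2)^2}{n!}\lesssim(n+1)^{-5/2}.$$
Let $t_n$ have density proportional to $q_n$, so that $t_n^2$ is chi-squared with $r_n$ degrees of freedom. Cauchy–Schwarz gives
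$$\mathbf E_gh_1(x+g)^2\le\sum_nb_n\,\mathbf E_{t_n}\|p_{n,t_n}(x)\|^2.$$
By Minkowski's inequality, Lemma 14(b) and (7),
$$\big\|\mathbf E_gh_1(\cdot+g)^2\big\|_2\le J\sum_nb_n\,\mathbf E\tau_{X_n},\qquad X_n=n+\mathrm{Poisson}(2t_n^2).\tag{9}$$

The generating function of $X_n-n$ is $\zeta\mapsto(5-4\zeta)^{-r_n/2}$. We can therefore realize all the $X_n$ together as
$$X_n=n+Y_1+\dots+Y_{r_n},$$
with i.i.d. nonnegative integers $Y_i$. This sequence is strictly increasing, so $\sum_n\Pr[X_n=\ell]\le1$ for each $\ell$. For $n\le\ell/8$, Markov's inequality with $\zeta=9/8$ gives
$$\Pr[X_n=\ell]\le(9/8)^{n-\ell}\,2^{(n+1)/2}\le2(0.95)^\ell.$$
Use the first bound for $n>\ell/8$ and the second for $n\le\ell/8$. This yields
$$\sum_nb_n\Pr[X_n=\ell]\lesssim(\ell+1)^{-5/2}.$$
By (6), the right side of (9) is $O(JS)$, which proves the claim.

**Step 4: Decoupling.** Let $s=1/L\in(0,1)$. Interpolating between the $L^1$ and $L^2$ bounds of Steps 2 and 3,
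$$\|G\|_{1+s},\ \|D\|_{1+s}\lesssim J^{2s/(1+s)}S\lesssim S.$$
Let $z,x'$ be standard Gaussian vectors with correlation $s$, and let $g$ be independent of both. Put $x=(z+g)/\sqrt2$ and $\rho=s/\sqrt2$. Given $x$, the vector $x'/\rho$ has law $\mathcal N(x,(\rho^{-2}-1)I)$. Applying Lemma 14(a) to each $F(t\,\cdot)$ and integrating over $t$,
$$G(x)\le J\,\mathbf E[G(x'/\rho)\mid x]=J\rho^{-3}\,\mathbf E[G(x')\mid x].$$
Multiply by $h(x)^2=h(z+g)^2/2$ and take expectations. By Lemma 15,
$$\mathbf E[h^2G]\le\tfrac12J\rho^{-3}\,\mathbf E[D(z)G(x')]\le J\rho^{-3}\|D\|_{1+s}\|G\|_{1+s}\lesssim kL^3S^2.$$
With (8), this gives $\mathbf E|h|^5\lesssim kL^3RS^2$. Finally, Hölder's inequality yields
$$S\le\|h\|_1^{3/4}\big(\mathbf E|h|^5\big)^{1/4}\lesssim\|h\|_1^{3/4}(kL^3R)^{1/4}S^{1/2}.\qquad∎$$

### B.2 From Prediction Error to Parameter Error

**Lemma 13.** $\|h\|_{\rm par}\lesssim\sqrt L\,(kR\|h\|_2^2)^{1/3}$.

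**Proof.** We follow the usual multiscale method for transport distances. Rounding to the nearest neuron removes the dependence on $d$.

**Step 1: Smoothed measures.** Let $\varphi_\rho$ be the density of $\mathcal N(0,\rho^2I)$, and set
$$V(\rho)=\int\Big|\sum_ja_j\varphi_\rho(y-u_j)\Big|\,dy.$$
Let $\psi_j=\varphi_\rho(\cdot-u_j)^{1/2}$. The symmetric operator $\sum_ja_j\psi_j\otimes\psi_j$ on $L^2(\mathbb R^d)$ has rank at most $J$. Write its spectral decomposition as $\sum_l\lambda_le_l\otimes e_l$. Then $\sum_ja_j\psi_j^2=\sum_l\lambda_le_l^2$, so $V(\rho)\le\sum_l|\lambda_l|$. Consequently
$$V(\rho)^2\le J\sum_l\lambda_l^2=J\sum_{i,j}a_ia_je^{-\|u_i-u_j\|^2/(4\rho^2)}=J\,\mathbf E|p_{0,1/(\sqrt2\rho)}(x)|^2.$$
Convolution contracts $L^1$, so $V$ is nonincreasing. For every $t\ge1/\rho$, we thus have
$$V(\rho)^2\le J\,\mathbf E|p_{0,t}(x)|^2\le2J\big(\mathbf EF(tx)^2+\tau_0\big).$$
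Average over $t\in[1/\rho,2/\rho]$ and use $\|G\|_1\lesssim S$. This gives
$$V(\rho)\lesssim\sqrt{kS}\,\rho^{-3/2}\qquad(0<\rho\le1).\tag{10}$$

**Step 2: Rounding.** Let $\mathrm{nn}(y)$ be the nearest $u_i$ to $y$, with ties broken by index. Define
$$Z_j(e)=\max\Big(0,\ \max_{i:u_i\ne u_j}\frac{e\cdot(u_i-u_j)}{\|u_i-u_j\|}\Big).$$
Comparing squared distances shows that $\|\mathrm{nn}(u_j+e)-u_j\|\le2Z_j(e)$. The function $Z_j$ is sublinear. Standard bounds for Gaussian maxima give
$$\mathbf EZ_j(g)\le\sqrt{2L},\qquad\mathbf E(Z_j(g)-b)_+\le Je^{-b^2/2}\quad(b\ge0).$$

Fix $\Phi$ as in Definition 4. Put
$$\Phi_\rho(y)=\mathbf E\,\Phi(\mathrm{nn}(y+\rho g)),\qquad\Psi_\rho=\Phi\circ\mathrm{nn}-\Phi_{\sqrt3\rho}.$$
Then $\mathbf E\Psi_\rho(u_j+\rho g)=\Phi_\rho(u_j)-\Phi_{2\rho}(u_j)$. The rounding bound gives
$$|\Phi_\rho(u_j)-\Phi(u_j)|\le2\rho\sqrt{2L},\qquad|\Psi_\rho(u_j+\rho g)|\le4\rho\big(Z_j(g)+\sqrt{2L}\big).$$

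**Step 3: Summing over scales.** Let $\rho_0\le1$ be a power of two, and consider $\rho=2^l\rho_0<1$ with $l\ge0$. Clip $\Psi_\rho$ at level $4\rho(b+\sqrt{2L})$, where $b^2=2L+4l$. Bound the clipped part using $V(\rho)$ and the remainder using the tail of $Z_j$. This gives
$$\Big|\sum_ja_j(\Phi_\rho-\Phi_{2\rho})(u_j)\Big|\lesssim\rho\sqrt{L+l}\;V(\rho)+R\rho e^{-2l}.$$
Also $|\sum_ja_j\Phi_1(u_j)|\le V(1)$. Telescoping and using (10),
$$\Big|\sum_ja_j\Phi(u_j)\Big|\lesssim\sqrt L\,\big(R\rho_0+\sqrt{kS/\rho_0}\big).$$
If $0<kS\le R^2$, choose $\rho_0\asymp(kS/R^2)^{1/3}$. If $kS>R^2$, the trivial bound $R\le(kRS)^{1/3}$ suffices. If $S=0$, then $h=0$. ∎

### B.3 Proof of Theorem 10

Let $h=\widehat f-f^*$, which is $2R$-Lipschitz. We first record a width-free bound. By Markov's inequality, $h^2\le4\|h\|_1^2$ with probability at least $1/2$. Lemma 16 applied to $h^2$ gives
$$\tfrac12\big(\|h\|_2^2-4\|h\|_1^2\big)\le\mathbf E\big|h^2-\mathbf Eh^2\big|\lesssim R\|h\|_1.$$
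Since $\|h\|_1\le2R$, it follows that
$$\|h\|_2^2\lesssim R\|h\|_1.\tag{11}$$

By Lemma 5(b), $\Delta(h)\le15\epsilon$ with probability at least $1-\delta$. Splitting according to whether $|h|\le\nu$,
$$\|h\|_1\le\nu\Delta(h)+\sqrt{\Delta(h)}\,\|h\|_2.$$
One of two cases therefore holds.

- If $\|h\|_1\lesssim\nu\epsilon$, then Theorem 9 and (11) give $\|h\|_2\lesssim\min\{(kL^3R)^{1/4}(\nu\epsilon)^{3/4},\sqrt{R\nu\epsilon}\}$. Lemma 13 then gives $\|h\|_{\rm par}\lesssim L\sqrt{kR\nu\epsilon}$.
- If $\|h\|_1\lesssim\sqrt\epsilon\,\|h\|_2$, the same inequalities give $\|h\|_2\lesssim\min\{kL^3R\epsilon^{3/2},R\sqrt\epsilon\}$. Lemma 13 then gives $\|h\|_{\rm par}\lesssim L^{5/2}kR\epsilon$. ∎

## C Probability Theory

**Proof of Lemma 5(a).** Under target $f$, the adversary draws labels $y_i'$ from a maximal coupling of the two label laws given $x_i$. The pairs $(x_i,y_i')$ are then i.i.d. from $\mathcal D_{f'}$, and $\Pr[y_i'\ne y_i]\le\epsilon/4$ by (2). It substitutes these labels if at most $\epsilon N$ of them differ, and otherwise does nothing. Under target $f'$, it does nothing.

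By Markov's inequality, the two observed datasets are within total variation $1/4$. The open balls of radius $r/2$ about $f$ and $f'$ are disjoint, so the two success probabilities sum to at most $5/4$. One of them is at most $5/8$. ∎

**Proof of Lemma 5(b).** Membership in a set of $\mathcal A$ is the condition $(f-f')(2y-f-f')>0$. Fix $n$ points. The $2k$ neurons have at most $(Cn)^{2kd}$ choices of output signs and activation patterns on them. For each choice, the membership conditions are quadratic inequalities in $2kd$ variables. These have at most $(Cn)^{2kd}$ patterns (Warren, 1968). So $\mathcal A$ has VC dimension $O(kd\log(2kd))$.

For a class of VC dimension $V$, all empirical frequencies are accurate to $C\sqrt{(V+\log(1/\delta))/N}$ with probability at least $1-\delta$ (Devroye and Lugosi, 2001). Under (3), this is at most $\epsilon$ for the clean sample. Corruption changes each frequency by at most $\epsilon$ more.

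The objective in Algorithm 1 is thus at most $2\epsilon$ at $f^*$ and at most $3\epsilon$ at $\widehat f$. A set in $\mathcal A$ attains $\mathrm{TV}(\mathcal D_{\widehat f},\mathcal D_{f^*})$, so this distance is at most $5\epsilon$. Now use (2). ∎

## D Mathematical Tools

**Lemma 14.** Let $p(x)=\sum_{j=1}^Jb_je^{i\omega_j\cdot x}$, with $\omega_j\in\mathbb R^d$ and complex vectors $b_j$.

(a) (Vybíral, 2020.) For every $x$ and $M>0$, $\|p(x)\|^2\le J\,\mathbf E_g\|p(x+Mg)\|^2$.

(b) For standard Gaussian $x$, $\big(\mathbf E\|p(x)\|^4\big)^{1/2}\le J\,\mathbf E\|p(\sqrt2x)\|^2$.

**Proof.** Theorem 7 of Vybíral (2020) states that, for i.i.d. random vectors $U,U'$ and complex scalars $c_j$,
$$\mathbf E\Big|\sum_{j=1}^Jc_je^{i\omega_j\cdot(U-U')}\Big|^2\ge\frac1J\Big|\sum_{j=1}^Jc_j\Big|^2.$$
For (a), apply this to each coordinate of $p(x+\cdot)$, with $U\sim\mathcal N(0,M^2I/2)$.

For (b), apply (a) at $y=0$ to $y\mapsto p(x+y)\otimes p(x-y)$, which has $J^2$ terms. This gives
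$$\|p(x)\|^4\le J^2\,\mathbf E_g\big[\|p(x+g)\|^2\|p(x-g)\|^2\big].$$
Take the expectation over $x$. The vectors $x+g$ and $x-g$ are independent, each with law $\mathcal N(0,2I)$. ∎

**Lemma 15 (Hypercontractivity; Nelson, 1973).** Let $z,z'$ be jointly Gaussian standard vectors with $\mathbf E[z'z^\top]=sI$, where $0\le s\le1$. For nonnegative functions $A,B$,
$$\mathbf E[A(z)B(z')]\le\|A\|_{1+s}\|B\|_{1+s}.$$

**Lemma 16 (Gaussian $L^1$ Poincaré inequality; Pisier, 1986).** For locally Lipschitz integrable $A$ and standard Gaussian $x$,
$$\mathbf E|A(x)-\mathbf EA(x)|\le\sqrt{\pi/2}\;\mathbf E\|\nabla A(x)\|.$$
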